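# How Much Throughput Can Short Term Unfairness Buy in IEEE 802.11 Type CSMA/CA Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ saturated, equidistant nodes using IEEE 802.11 DCF with uniform backoffs, in the model of Bhattacharya and Kumar. A slot lasts $\sigma$, the propagation delay is $m$ slots, and a collision lasts $T_c$. We ask for the best throughput, over all retry limits and all sequences of contention windows, when the mean number of consecutive successes of a node may be at most $U$. If $U$ exceeds $(2n-1)/(2n-2)$ by a fixed margin, the least contention overhead per delivered packet is
$$\sqrt{2\,\Phi(1/U)\,(2m+1)\,\sigma T_c}+O\big((2m+1)\sigma\big),$$
uniformly in all the parameters. Here $\Phi$ is an explicit piecewise quadratic function that does not depend on $n$. For $U<(2n-1)/(2n-2)$, the overhead is at least linear in $T_c$. No decoupling approximation is used. The lower bound comes from an inequality between idle time, collisions and run length that every backoff sequence obeys. The upper bound comes from nondecreasing sequences with a large retry limit and a very large last window.

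## I. Introduction

The Distributed Coordination Function (DCF) of IEEE 802.11 loses time to idle backoff slots and to collisions. Larger contention windows exchange the second loss for the first. If the nodes attempt independently and propagation delay is negligible, the best exchange leaves an overhead of about $\sqrt{2(1-1/n)\sigma T_c}$ per packet [2].

Bhattacharya and Kumar [1] showed that the nodes are far from independent under many backoff sequences, and also under large propagation delays. One node then succeeds many times in a row. They measured this *short term unfairness* by the mean success run length, observed that it may improve throughput, and proposed maximizing throughput under a bound on the run length. They carried this out numerically, within an approximate model, for two nodes and one free parameter.

We ask what the limit of all such tuning is. *If the whole backoff sequence is free, how much throughput can a given amount of short term unfairness buy?*

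**Summary of contributions**

We work throughout in the detailed stochastic model of [1].

1. We prove an inequality between idle time, collisions and run length. It holds, with an absolute constant, for every number of nodes, delay and backoff sequence (Theorem 1).
2. We construct nondecreasing sequences that attain it to leading order (Theorem 2). This determines the optimal overhead to within $O((2m+1)\sigma)$ whenever $U\ge\frac{2n-1}{2n-2}+\varepsilon$, with a constant depending only on $\varepsilon$ (Theorem 3). The error is of lower order when $T_c\gg U(2m+1)\sigma$.
3. For long packets, we show that saving a fixed fraction of the overhead requires long spells of starvation (Theorem 4).
4. Let $\Delta$ be the propagation delay. For $U$ as above, a slot just longer than $\Delta$ beats every slot of length at most $\Delta$ if $T_c\gg U\Delta$. For two nodes, short slots win once $U\ge15+T_c/\Delta$ (Theorem 5).

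### A. Related Work

Bianchi [2] and Calì et al. [4] optimized throughput over a common attempt probability, and Kumar et al. [3] extended the fixed point analysis to general backoff sequences. These analyses treat the nodes as independent, so they cannot see a gain from unfairness. Berger-Sabbatel et al. [5] and Bredel and Fidler [6] studied fairness by modeling the nodes as independent renewal processes. We use that picture locally and bound its error. Shen et al. [7] optimized a different fairness measure over a constant window for two nodes.

Apart from [1], the closest formulation is that of Ma et al. [8]. They maximized the throughput of slotted Aloha with two transmission probabilities, under a bound on consecutive successes. Park and van der Schaar [9] studied a throughput–delay trade-off numerically for protocols with one slot of memory. They also showed that longer memory can reproduce TDMA, so a bound like ours needs a restriction on the protocol. Biswas and Young [10] proved a trade-off between latency and collision cost in the wakeup problem. We know of no earlier matching bounds over all DCF backoff sequences under a run length constraint, even for $m=0$.

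Combes et al. [11] showed that memoryless exponential backoff can act as admission control, by sending some nodes into long backoffs. Our construction uses the same mechanism, together with their device of comparing a node with the system from which it has been removed. Here the mechanism is tuned to admit a prescribed number of nodes, with uniform windows and propagation delay, and is shown to be optimal to leading order. We also use two classical ideas: the exponential law for rare events [12] and the insensitivity of the Engset model [13].

## II. The System Model and a Common Backoff Clock

### A. Transmission cycles

There are $n\ge2$ saturated nodes, and $m=\lfloor\Delta/\sigma\rfloor$. A *backoff sequence* consists of a retry limit $K$ and positive integers $W_0,\dots,W_K$. At the start of a transmission cycle, Node $i$ has a stage, a residual backoff $B_i$ and a misalignment $Z_i$. Let $\underline B=\min_i(B_i+Z_i)$. The cycle proceeds as follows [1].

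1. The nodes with $B_i+Z_i\le\underline B+m$ attempt. Every other node freezes with residual backoff $B_i+Z_i-\underline B-m$.
2. A lone attempt succeeds. The *winner* goes to stage 0, and all misalignments become 0.
3. Several attempts collide, and each colliding node raises its stage by one, modulo $K+1$. The last node to attempt gets misalignment 0. All other nodes get the gap between the last two attempts, which lies in $[0,m]$.
4. Each node that attempted draws a backoff uniformly from $\{1,\dots,W_k\}$, where $k$ is its new stage.

The cycle has $\underline B$ idle slots. It lasts $\sigma\underline B+T_s$ for a success and $\sigma\underline B+T_c$ for a collision. We write
$$W=W_0,\qquad w=2m+1,\qquad \eta=w/W .$$
The letter $c$ denotes positive absolute constants, and subscripts indicate any dependence.

### B. A common clock

Despite the misalignment, all countdowns can be placed on one axis. Keep a *clock* $v$, let $z=\max_iZ_i$, and give Node $i$ the *mark* $t_i=v+B_i+Z_i-z$. The rules above become the following.

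Let $\tau$ be the smallest mark. The nodes with marks in $[\tau,\tau+m]$ attempt, and the clock moves to $v'=\tau+m$. The other marks do not move. A node that draws $B$ gets the mark $v'+B$, except that the last node in a collision subtracts the new value of $z$.

The clock advances by $\underline B+m-z\in[\underline B,\underline B+m]$. Three properties follow directly.

**(P1)** At the start of a cycle all marks exceed $v-m$. After a success they exceed $v$, so the clock advances by at least $m+1$ between successes.

**(P2)** A node that draws $B$ moves its mark by an amount in $[B-m,B+m]$. After a success the amount is $B+m$.

**(P3)** If two pending marks are within $m$ of each other, the smaller one ends in a collision.

### C. Performance measures

The system is a finite Markov chain. A *regime* is a closed communicating class in which successes occur. A *changeover* is a success by a node other than the previous winner. In a regime, define the following long run averages *per success*:

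- $I$: the number of idle slots;
- $C$: the number of collision cycles;
- $u$: the number of changeovers;
- $D$: the advance of the clock, so that $I\le D\le I+m(1+C)$.

The mean success run length is $1/u$. In a symmetric regime this is the quantity $EU_1$ of [1]. If the payload lasts $T_d$, the throughput is
$$\Theta=\frac{T_d}{T_s+H},\qquad H=\sigma I+T_cC .$$
We call $H$ the *overhead*.

### D. The trade-off function

For integers $N\ge1$ let
$$h(N)=\frac1N,\qquad q(N)=\frac{2N-2}{2N-1},$$
and extend both to $[1,\infty)$ by linear interpolation. Then $h$ is convex and decreasing, and $q$ is concave and increasing. Define $\Phi$ on $[0,1]$ by $\Phi(1)=1$ and
$$\Phi(q(x))=(x-1)h(x).\tag{1}$$
Explicitly, for integers $j\ge1$ and $q(j)\le u\le q(j+1)$,
$$\Phi(u)=\frac{4j^2-(2j-1)^2\,\big(2j-(2j+1)u\big)^2}{4j(j+1)} .$$
In particular, $\Phi(u)=\frac32u-\frac98u^2$ for $u\le\frac23$. On each piece, $0\le\Phi'\le4$. Since $h(x)\ge1/x$ and $q(x)\le(2x-2)/(2x-1)$, we also have
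$$\Phi(1/U)\ge\frac1{2U-1},\tag{2}$$
with equality at the points $U_N:=(2N-1)/(2N-2)$, $N\ge2$.

# Part I: A Bound for Every Backoff Sequence

## III. Success Runs of Independent Nodes

By (P2), the marks of a node that never collides form a renewal sequence with increments $X=m+B$, where $B$ is uniform on $\{1,\dots,W\}$. The mean increment is $\mu=(W+w)/2$.

Consider $N$ independent such sequences. Call a point $s$ a *repeat* if no other sequence has a point in $[s,s']$, where $s'$ is the next point of the same sequence. A stationary sequence has a point in $[s,s+m+b]$ with probability $F_b$, where
$$1-F_b=\frac{E(B-b-1)^+}{\mu}=\frac{(W-b)(W-b-1)}{W(W+w)},\qquad1\le b\le W .$$
So the stationary fraction of repeats is $r_N=\frac1W\sum_b(1-F_b)^{N-1}$. Comparison with $\int_0^1(1-y)^{2N-2}dy$ gives
$$F_b\ge\frac bW,\qquad 0\le\frac1{2N-1}-r_N\le c\eta(N-1).\tag{3}$$

A *configuration* is an $N$-tuple of integers that differ by at most $m+W$. We need to know that the starting configuration has a bounded effect on the repeats, uniformly in $N$.

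**Lemma 1.** *Let $\eta\le1/8$. There is a translation invariant function $\phi$ on configurations, with $|\phi|\le c$, that has the following property. Suppose $Y$ has a unique smallest point $s$. Let $Y'$ be obtained by replacing $s$ with $s+X$, and let $\chi$ indicate that $s+X$ is the unique smallest point of $Y'$. Then*
$$\phi(Y)=E[\chi-r_N+\phi(Y')].\tag{4}$$

*Proof.* For $N=1$ take $\phi=0$. For $N\ge2$, translate the smallest point to 0, start the sequences at $Y$, and put
$$\phi(Y)=\sum_{s\ge0}E\big[\#\{\text{repeats at }s\}-r_N\,\#\{\text{points at }s\}\big].$$
We show that the absolute values of the terms sum to at most $c$. Then (4) follows by conditioning on the first increment.

*Late terms.* Let $a_l(s)$ be the probability that sequence $l$ has a point at $s$. Couple this sequence with a stationary copy. Advance whichever copy is behind until their current points differ by at most $(m+W)/2$. Their next points can then be made equal with probability at least $1/3$. Each such trial takes time at most $2(m+W)$.

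For $s>m+W$, $Wa_l(s)$ is the mean number of points in $[s-m-W,s-m)$, and this number has a bounded second moment. Hence $|\mu a_l(s)-1|\le ce^{-s/(cW)}$.

Decompose according to the last point before $s$. This expresses the probability that sequence $l$ meets $[s,s+m+b]$ as a nonnegative combination of $a_l(s-m-W),\dots,a_l(s-1)$. For $s\ge3W$, that probability is therefore within a factor $1\pm\epsilon_s$ of $F_b$, where $\epsilon_s=ce^{-s/(cW)}$.

Choose an absolute $c_0\ge3$ such that $\epsilon_s\le\frac12$ for $s\ge c_0W$. For such $s$, the probability that a point at $s$ is a repeat differs from $r_N$ by at most
$$\frac1W\sum_b\epsilon_s(N-1)F_b\Big(1-\frac{F_b}2\Big)^{N-2}\le\frac{c\,\epsilon_s}W\sum_be^{-Nb/(4W)}\le\frac{c\,\epsilon_s}N .$$
The mean number of points at $s$ is at most $cN/W$. So these terms sum to at most $c$.

*Early terms.* The mean number of points before $c_0W$ is at most $cN$, and $r_N\le1/N$. It remains to count the repeats. A point shared by two sequences is never a repeat. At any other point, condition on the distance $y\le m+W$ to the next point of another sequence. The probability of a repeat is $P(X<y)\le y/W$. The mean distance to the next point of any sequence is $E\min(X,y)\ge y/2$. These distances sum to at most $c_0W+m+W$, so the mean number of early repeats is at most $c$. ∎

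## IV. A Parsimonious Description of the Real System

### A. Tracked nodes

We single out nodes that behave like the sequences of Section III. We call them *tracked*, and we also place *flags* on some marks. This bookkeeping does not affect the protocol.

**(R1)** A node ceases to be tracked when it attempts.

**(R2)** Suppose a winner draws the mark $t$. If $t$ is more than $2m$ from every tracked mark and every flag, the winner becomes tracked. Otherwise it does not, and the nodes with tracked marks within $2m$ of $t$ cease to be tracked.

**(R3)** If $t$ is within $m$ of a mark $t'$ that was tracked before this draw, the smaller of the two marks is flagged until it is used.

By induction, tracked marks lie in $(v,v+W]$ and are more than $2m$ from one another and from all flags. Consequently flags are more than $m$ apart. A collision thus involves at most one tracked node and at most one flag.

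At a success, let $N$ be one plus the number of tracked nodes just before the winner draws. Call the success an *entry* if the winner was not tracked when the cycle began. The enlarged state is still a finite Markov chain. Fix a stationary law for it over the given regime, and let $E$ denote averages over successes. Put $x=EN\in[1,n]$, and let $\rho$ be the fraction of successes that are entries.

### B. Collisions, idle time and changeovers

**Lemma 2.** *If $\eta\le1/8$, then*
$$\rho\le18C,\qquad\eta(x-1)\le(1+18\eta)C\le4C,\tag{5}$$
$$D\ge\tfrac12Wh(x)(1-cC),\tag{6}$$
$$|u-Eq(N)|\le cC.\tag{7}$$

*Proof of (5).* Consider a winner about to draw at clock $v$. By (P1), all tracked marks are at most $v+W-m$. They all exceed $v+m$, with at most one exception if the success is an entry. So the draw creates a flag with probability at least $\eta(N-1-\mathbf 1_{\rm entry})$. By (P3), every flag ends in a collision, and different flags end in different collisions. Hence
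$$\eta(x-1-\rho)\le C.\tag{8}$$

Say that a node suffers a *loss* if it collides while tracked, is dropped under (R2), or fails to become tracked under (R2). A success is an entry exactly when its node has suffered a loss since its previous success, and there is at most one such loss. So there are $\rho$ losses per success. They have three causes.

- Collisions cause at most $C$ losses per success.
- The mean number of tracked marks within $2m$ of a winner's draw is at most $2\eta(N-1)$. Each causes at most two losses.
- By (P1), a flag is present for at most $W/(m+1)$ later draws by winners. Each lands within $2m$ of it with probability at most $(4m+1)/W$. So flags cause at most $4C$ losses per success.

Thus $\rho\le5C+4\eta(x-1)\le9C+\rho/2$, by (8). This and (8) give (5).

*Proof of (6).* Let $g(k)=1/\max(k,x/2)$. When $k$ nodes are tracked, put
$$G=g(k)\sum_{i\text{ tracked}}(t_i-v).$$
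We have $0\le g(k)-g(k+1)\le g(k)g(k+1)$ and $kg(k)\le1$. Therefore adding or deleting one mark in $(v,v+W]$ changes $G$ by at most $2W/x$.

Consider a cycle in which the clock advances by $d$, and charge $2W/x$ for each loss. Apart from these charges, the change in $G$ is

- at least $-d$ in a collision;
- equal to $g(N)(m+B-Nd)\ge g(N)B-d$ in a success that is not an entry;
- at least $-d-2W/x\ge g(N)B-d-4W/x$ in an entry.

The mean change is zero, and $B$ is independent of $N$. Hence
$$D\ge\tfrac12W\,Eg(N)-6W\rho/x.$$
Let $j=\lfloor x\rfloor$. The line $\lambda(k)=\frac{2j+1-k}{j(j+1)}$ agrees with $h$ on $[j,j+1]$. At positive integers it is at most $1/k$, and also at most $\lambda(1)\le2/x$. So $Eg(N)\ge\lambda(x)=h(x)\ge1/x$. With (5), this gives (6).

*Proof of (7).* At a success, let $Y$ consist of the mark just used and the $N-1$ tracked marks. The winner's draw turns $Y$ into $Y'$ as in Lemma 1. Suppose this draw causes no loss, and the next cycle is a success that is not an entry. Then $Y'$ is the configuration at the next success, and $\chi$ indicates that the winner is unchanged.

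The remaining cases have probability at most $2\rho+C$. Averaging (4), and using stationarity and $|\phi|\le c$, gives $|1-u-Er_N|\le cC$. Now apply (3) and (5). ∎

*Remark:* The proof never used the law of a backoff drawn after a collision. Lemma 2 and the next theorem hold for any finite state rule for those draws.

### C. The trade-off inequality

**Theorem 1.** *There is an absolute constant $c$ such that, for all $n\ge2$ and $m\ge0$, every regime of every backoff sequence satisfies*
$$2\,(I+cw)\,C\ \ge\ w\,\Phi(u)\qquad\text{and}\qquad u\le\frac{2n-2}{2n-1}+cC .$$

*Proof.* Since $\Phi(u)\le4u$, both claims are immediate if $C\ge u/16$. Assume $C<u/16$.

We first show that $\eta$ is small. After a success, let $y$ be the smallest residual backoff of the other nodes. If $y+m<W$, the next cycle is a collision with probability at least $(m+1)/W$. If $y+m\ge W$, the winner attempts in the next cycle whatever it draws, so a changeover requires that cycle to be a collision. Hence $C\ge u\min\{1,(m+1)/W\}$. This forces $\eta\le1/8$, and Lemma 2 applies.

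Multiplying the bound on $\eta(x-1)$ in (5) by (6), we get
$$2DC(1+18\eta)\ge w(x-1)h(x)(1-cC).$$
Now $D\le I+w$, $(x-1)h(x)\le1$ and $\eta(x-1)h(x)\le4C$. Therefore
$$2(I+cw)C\ge w(x-1)h(x)=w\,\Phi(q(x)).\tag{9}$$
By (7) and the concavity of $q$,
$$u\le q(x)+cC\le q(n)+cC.$$
This is the second claim. It also gives $\Phi(q(x))\ge\Phi(u)-4cC$, so (9) yields the first. ∎

# Part II: Backoff Sequences that Attain the Bound

## V. Holding the Number of Contending Nodes between Two Values

The convexity steps in Part I are tight when $N$ takes only two adjacent values, $j$ and $j+1$. We now make the protocol enforce this.

Fix $1\le j\le n-1$ and put $R=100(j+1)$. In this section and in the Appendix, $\eta$ is below a threshold that depends only on $j$. Consider the sequence
$$W_0=W_1=W,\qquad W_2=\dots=W_{K-1}=RW,\qquad W_K=V.\tag{10}$$
A node is *fast* in stages 0 and 1, *slow* in stages $2,\dots,K-1$, and *asleep* in stage $K$. A sleeping node returns to stage 0 at its next attempt, whatever the outcome. We call this a *wake-up*.

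With $A$ nodes awake, a slow node collides with probability about $2\eta(A-1)$. For large $K$, the rate of falling asleep is therefore very sensitive to $A$.

### A. The awake nodes

Let $\mathsf S_A$ be the system of $A$ nodes with windows $W,W,RW,RW,\dots$ and no retry limit. Merging the stages from 2 onwards makes it a finite Markov chain.

**Lemma 3.** *For $1\le A\le j+2$, $\mathsf S_A$ has a state, called home, in which all nodes are in stage 0 and which can be reached from every state. The averages of $\mathsf S_A$ satisfy*
$$I_A\le(1+c_j\eta)\frac W{2A},\qquad C_A\le(1+c_j\eta)\,\eta(A-1),\qquad u_A\ge(1-c_j\eta)\,q(A).$$

*Proof.* The case $A=1$ is clear, so let $A\ge2$. By (P1), a node that draws 1 attempts in the next cycle. If all draws equal 1, then eventually all nodes collide together in every cycle. They can then draw the marks $v+3wi$, $1\le i\le A$. Let each succeed once and move its mark by $3wA$. We take the resulting state as home.

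In every collision, some participant drew its mark within $m$ of a pending mark. Each draw does this with probability at most $\eta(A-1)$. Since $\eta A^2<1$, successes occur and $C_A\le\eta(A-1)(1+AC_A)$. This gives the second bound.

In the long run, each mark advances at the rate of the clock. So (P2) gives
$$AD_A\le\mu+AC_A(RW+m)\le(1+c_j\eta)W/2.$$
This gives the first bound.

Comparing with (6), we get $h(x)\le(1+c_j\eta)/A$. As $N\le A$, it follows that $P(N<A)\le A-x\le c_j\eta$. The third bound now follows from (7). ∎

Let $\mathsf S_A^K$ be $\mathsf S_A$ with each node deleted when it reaches stage $K$. Between wake-ups, the awake nodes of (10) evolve as such a system. Let $p_A$ be the probability that, starting from home, a deletion occurs before the next return home.

We now fix $n$, $m$ and $W$, and let $K\to\infty$. The symbols $\lesssim$ and $O(\cdot)$ hide factors independent of $K$. Write $\kappa(a)=2\eta a$. The next lemma is proved in the Appendix.

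**Lemma 4.** *The following hold in $\mathsf S_A^K$.*

1. *For $2\le A\le j+2$, we have $\kappa(A-\frac54)^K\lesssim p_A\lesssim\kappa(A-\frac34)^K$.*
2. *For $j+2\le A\le n$, from any state, a deletion occurs within clock time $O(K)$ with probability $\gtrsim\kappa(j+\frac34)^K$.*
3. *For $2\le A\le j+2$, from home, two deletions occur within $2K^2$ cycles with probability $o(p_A)$.*
4. *Let $A\le j+2$. From any state, at any prescribed clock time at least $K^2$ ahead, all stages are at most $K/2$ with probability $1-o(1)$. From any state with all stages at most $K/2+1$, home is reached within $K^2$ cycles, without a deletion, with probability $1-o(1)$.*

### B. The number of awake nodes

Let $\ell$ be the mean clock length of an excursion from home in $\mathsf S_{j+1}$. For fixed $\theta>0$, put
$$V=\lceil\theta\ell/p_{j+1}\rceil,\qquad\pi=\frac{2(n-j)}{2(n-j)+\theta}.$$

**Lemma 5.** *Consider the long run rates, per unit of clock time, of successes, collisions, idle slots and changeovers under (10), in any closed class. As $K\to\infty$, each converges to $1-\pi$ times its value in $\mathsf S_j$ plus $\pi$ times its value in $\mathsf S_{j+1}$.*

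*Proof.* Call a state *shallow* if all awake nodes have stage at most $K/2+1$.

*Between wake-ups.* Start $\mathsf S_A^K$ in a shallow state, with $2\le A\le j+2$. By Lemma 4(4), it reaches home before any deletion with probability $1-o(1)$. The number of excursions until a deletion is then geometric with parameter $p_A$. Excursion lengths have exponential tails, so an excursion exceeds $K^2$ cycles with probability $o(p_A)$.

By the law of large numbers and Lemma 4(1), the time to the first deletion, divided by $V$, therefore tends in law

- to infinity if $A\le j$;
- to an exponential variable of rate $\theta$ if $A=j+1$;
- to zero if $A=j+2$.

By Lemma 4(3), with probability $1-o(1)$ the survivors then reach their own home state without a second deletion. For $A=1$ there are no deletions. Finally, by Lemma 4(1) and 4(2), from *any* state the number of nodes falls to at most $j+1$ in time $o(V)$, with probability $1-o(1)$.

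*Wake-ups.* Start (10) in any state at clock 0, and observe it up to $tV$, with $t$ fixed. Every sleeping mark beyond $V$ is drawn during the observation, uniformly from $V$ consecutive integers. The mean number of such draws is bounded. So, outside an event of probability $O(\delta)+o(1)$, each such mark is at least $\delta V$ from the clock at which it is drawn and from every other sleeping mark.

By the last statement about $\mathsf S_A^K$ and by Lemma 4(4), with probability $1-o(1)$ each of these wake-ups finds a shallow state with at most $j+1$ nodes awake. The same holds at the end of any prescribed interval of length $V$ without a wake-up. Thus the estimates above govern all transitions after time $3V$. No node falls asleep while at most $j$ are awake, so at least $j$ are awake from time $4V$ onwards.

*The limit process.* Let $K\to\infty$ and then $\delta\to0$, and measure time in units of $V$. On $[4,t]$, every limit in law of the residual sleeping times is the following Engset process, with $k=n-j$.

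- In the *free* state, $j$ nodes are awake and $k$ timers run. When a timer expires, the state becomes *busy*.
- In the busy state, $j+1$ nodes are awake and $k-1$ timers run. An expiring timer is replaced at once. At rate $\theta$, a timer is added and the state becomes free.
- New timers are independent and uniform on $[0,1]$.

Give the busy state probability $\pi$, and give the timers independent densities $2(1-y)$ in both states. The balance equations reduce to $2k(1-\pi)=\theta\pi$, so this law is stationary.

From any state, with probability at least $e^{-4\theta}$ the process is busy after one unit of time and stays busy for three more. On this event the timers run as independent uniform renewal processes. Their final values have a joint density bounded below on $[0,\frac12]^{k-1}$. This is Doeblin's condition. Hence the mean fraction of $[4,t]$ spent busy tends to $\pi$ as $t\to\infty$, uniformly in the initial state.

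*The rates.* In every cycle, each of the four counts increases by at most the advance of the clock. Between a sleep or wake-up and the next such event, each count obeys the law of large numbers for $\mathsf S_A$, with error $o(V)$. The number of these intervals in $[0,tV]$ has bounded mean. Letting $K\to\infty$ and then $t\to\infty$ proves the claim, since the initial state was arbitrary. ∎

### C. Performance of the construction

**Theorem 2.** *For each integer $J\ge2$ there are $c_J,\eta_J>0$ with the following property. Let $1<x\le\min(n,J)$ and $\eta=w/W\le\eta_J$. Then some nondecreasing backoff sequence with $W_0=W$ satisfies, in every closed class,*
$$I\le(1+c_J\eta)\tfrac12Wh(x),\qquad C\le(1+c_J\eta)\,\eta(x-1),\qquad u\ge(1-c_J\eta)\,q(x).$$

*Proof.* Choose $j$ with $j<x\le j+1$, and use (10). By Lemma 5, as $K\to\infty$,
$$(I,C,u)\to(1-f)(I_j,C_j,u_j)+f\,(I_{j+1},C_{j+1},u_{j+1}).$$
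Here $f$ is the limiting share of successes made with $j+1$ nodes awake. As $\theta$ varies, $f$ takes every value in $(0,1)$. Take $f=x-j$, or $f$ close enough to 1 if $x=j+1$, and apply Lemma 3. After the constant is enlarged the limiting inequalities are strict, so a finite $K$ suffices. Since $V\to\infty$, we may also assume $V\ge RW$. ∎

# Part III: Implications for Protocol Design

## VI. Optimizing over All Backoff Sequences

### A. The throughput–fairness frontier

Let $H^*(U)$ be the infimum of $H$ over all backoff sequences and regimes with mean success run length at most $U$. The supremum of the throughput is then $T_d/(T_s+H^*(U))$. Recall that $U_n=(2n-1)/(2n-2)$.

**Theorem 3.** *Let $n\ge2$, $m\ge0$, $\sigma,T_c>0$ and $U\ge1$.*

1. *Always, $H^*(U)\ge\sqrt{2\Phi(1/U)\,w\sigma T_c}-c\,w\sigma$.*
2. *If $U\ge U_n+\varepsilon$ with $\varepsilon>0$, then $H^*(U)\le\sqrt{2\Phi(1/U)\,w\sigma T_c}+c_\varepsilon w\sigma$. A nondecreasing sequence achieves this bound.*
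3. *If $U<U_n$, then $H^*(U)\ge(1/U-1/U_n)\,T_c/c$.*

*Proof.* By the inequality of arithmetic and geometric means,
$$H+cw\sigma\ge2\sqrt{\sigma T_c(I+cw)C}.\tag{11}$$
So (1) follows from the first inequality of Theorem 1. Part (3) follows from the second, since $H\ge T_cC$.

For (2), let $q(x_0)=1/U$. We have $Uq(n)\ge1+2\varepsilon/3$. So there is $J=J(\varepsilon)$ with $(1+\varepsilon/2)/U\le q(\min(n,J))$. Choose $\eta_1\le\eta_J$ with $1-c_J\eta_1\ge1/(1+\varepsilon/2)$, and put
$$W^*=\sqrt{\frac{2wT_c(x_0-1)}{\sigma h(x_0)}},\qquad W=\big\lceil\max(W^*,w/\eta_1)\big\rceil .$$
Apply Theorem 2 with $x$ defined by $(1-c_J\eta)q(x)=1/U$. The run length constraint then holds.

On $[1,J]$ the slope of $q$ is bounded below, and $q(x_0)\le x_0-1$. Hence $x-1\le(1+c_\varepsilon\eta)(x_0-1)$. Also $h(x)\le h(x_0)$ and $W\ge W^*$. Therefore
$$H\le(1+c_\varepsilon\eta)\Big[\frac{\sigma Wh(x_0)}2+\frac{wT_c(x_0-1)}W\Big]\le(1+c_\varepsilon\eta)\,\sigma Wh(x_0)\le\sigma W^*h(x_0)+c_\varepsilon w\sigma .$$
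By the definition of $\Phi$, we have $\sigma W^*h(x_0)=\sqrt{2\Phi(1/U)w\sigma T_c}$. ∎

**Observations:**

1. The leading term does not involve $n$. The number of nodes only fixes the endpoint $U_n$, where $\Phi=1-1/n$. For $m=0$ this gives the overhead of independent nodes quoted in Section I.
2. The leading term has a corner at each $U_N$ with $2\le N<n$, where the construction keeps exactly $N$ nodes awake. Its slope just to the right of $U_N$ is zero. So the first increment of unfairness buys nothing to first order.
3. For two nodes, run lengths of 2, 3 and 10 reduce the leading term by about 3%, 13% and 47%, relative to its value at $U_2=3/2$.

### B. The cost in starvation

The mean run length does not show how long an excluded node waits. Suppose every node succeeds in the regime. Index the successes consecutively, and let $L$ be the difference between the index of a success and that of the same node's previous success. Then $EL=n$. Put $Q=E[L^2]/n^2$.

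**Theorem 4.** *Let $0<\varepsilon<1$. In any such regime, if $H\le(1-\varepsilon)\sqrt{2(1-1/n)w\sigma T_c}-cw\sigma$, then*
$$Q\ge\frac{\varepsilon^2}{400}\sqrt{\frac{T_c}{w\sigma}} .$$

*Proof.* We claim that
$$2(I+cw)C\ge w\big(1-1/n-8\sqrt{CQ}\big).\tag{12}$$
By Cauchy–Schwarz, $n-1=E[L-1]\le n\sqrt{uQ}$, so $uQ\ge1/4$. If $C\ge u/16$, the right side of (12) is therefore negative.

Otherwise (5) and (9) hold. At a success, $n-N$ nodes other than the winner are untracked, and the next success of each is an entry. So
$$n-x\le E[L\mathbf 1_{\rm entry}]\le n\sqrt{18CQ}.$$
Since $(x-1)h(x)\ge1-1/x\ge1-1/n-(n-x)/n$, inequality (9) gives (12).

Now (11), (12) and the hypothesis give $8\sqrt{CQ}\ge\varepsilon/2$. Finally, $C\le H/T_c\le\sqrt{2w\sigma/T_c}$. ∎

## VII. Choosing the Slot Duration

With the standard windows held fixed, [1] found that slots much shorter than the propagation delay can maximize throughput. We now optimize the windows as well, holding $\Delta>0$, $T_s$ and $T_c$ fixed.

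**Theorem 5.**

1. *If $U\ge U_n+\varepsilon$ and $T_c\ge c_\varepsilon U\Delta$, then every $\sigma\in(\Delta,1.1\Delta]$ gives a smaller $H^*(U)$ than every $\sigma\le\Delta$.*
2. *If $n=2$ and $U\ge15+T_c/\Delta$, then every sufficiently small $\sigma$ gives a smaller $H^*(U)$ than every $\sigma>\Delta$.*

*Proof.* (1) In the first range $w\sigma\le1.1\Delta$. In the second, $m\ge1$ and $1.5\Delta<w\sigma\le3\Delta$. By (2), the leading terms in Theorem 3 differ by at least $(\sqrt{1.5}-\sqrt{1.1})\sqrt{\Delta T_c/U}$. The error terms are at most $c_\varepsilon\Delta$.

(2) If $\sigma>\Delta$, then $H\ge\sigma I>\Delta$. For small $\sigma$, let $s=\lfloor U\rfloor-5\ge10$, and take $K=1$, $W_0=1$, $W_1=2s(m+1)-1$. Start with one node in each stage. Every collision exchanges their roles.

If the node entering stage 1 draws $B$, its mark is ahead of the other by some $y\in[B-1-m,B-1+m]$. The other node then has $\lfloor y^+/(m+1)\rfloor$ successes before the next collision. This number has mean within 2 of $s$, and is zero with probability at most $w/W_1\le1/s$.

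So $C\le1/(s-2)$, and the mean run length is at most $(s+2)/(1-2/s)\le s+5\le U$. Since $I\le1+(m+1)C$,
$$H\le\sigma+\frac{T_c+\Delta+\sigma}{U-8},$$
which is below $\Delta$ for small $\sigma$. ∎

*Remark:* Relative to a slot just above $\Delta$, the leading term is multiplied by at least $\sqrt{3/2}$ when $\sigma\le\Delta$, and by $\sqrt2$ in the limit $\sigma\to0$. The latter is the familiar gap between unslotted and slotted CSMA [14].

## VIII. A Consequence for Bianchi's Analysis

Let $m=0$. Let $\gamma$ be the true collision probability of an attempt, and let $\beta$ be the true attempt rate per node per backoff slot. Then $2C\le\gamma/(1-\gamma)$ and $I=1/(n\beta(1-\gamma))$, so Theorem 1 gives
$$\gamma\ge n\beta\,\big(\Phi(u)-c\gamma\big).$$
The coupling equation of [2], [3] predicts the value $\Gamma(\beta)=1-(1-\beta)^{n-1}\le(n-1)\beta$. Write $U=1/u$. By (2), as $\gamma U\to0$,
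$$\frac{\Gamma(\beta)}\gamma\le(1+o(1))\,\frac{2U-1}{2U_n-1}.$$
In the simulations of [1], Bianchi's analysis overestimates collisions in unfair systems. For the coupling equation, and when $\gamma U$ is small, this inequality bounds the overestimate in terms of the run length.

## IX. Conclusion

We have determined how much throughput a given mean success run length can buy in the saturated, equidistant DCF model with uniform windows. For run lengths above $(2n-1)/(2n-2)$ by a fixed margin, the optimal overhead is given by an explicit formula, up to $O((2m+1)\sigma)$. To this accuracy, the best policy is to keep one of two adjacent numbers of nodes in contention and to let the rest sleep.

The constants have not been optimized, and the attaining sequences use very large $K$ and $W_K$. The upper bound does not cover $U=U_n$ itself. When $U$ is of order $T_c/((2m+1)\sigma)$ or larger, the error term is as large as the leading term.

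## X. Appendix: Proof of Lemma 4

Give each node its own independent uniform variables $\xi$, and realize a draw from the window $W_k$ as $\lceil W_k\xi\rceil$. Suppose Node 1 is slow and is about to draw at clock $v$. Its mark $t$ is uniform on $RW$ consecutive integers. These include $(v,v+RW-m]$ and are all at most $v+RW$.

Let the *reduced system* be the evolution of the other nodes with Node 1 removed. It is independent of Node 1's draw, and it agrees with the real system until Node 1 attempts.

### A. Upper bounds for one slow draw

Count the marks of another node before its first mark above $v+RW+m$. By (P1) and (P2), they start above $v-m$ and have increments at least $W\xi-m$. By Wald's identity, their mean number is at most
$$2(R+2)/(1-\eta).\tag{13}$$
If we count only for as long as that node stays slow, the same argument gives at most 5.

Node 1 can collide only if $t$ is within $m$ of one of these marks in the reduced system. For each mark this has probability at most $\eta/R$. So for $2\le A\le j+2$, given the past,
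$$P(\text{the draw collides})\le\bar\kappa:=\kappa(A-\tfrac34),\tag{14}$$
$$P(\text{the draw collides, and Node 2 is slow until then})\le\tilde\kappa:=\kappa(A-\tfrac74).\tag{15}$$

### B. A lower bound for one slow draw

Work in $\mathsf S_A$, and let $M=8R(j+1)+2$. We define *ready* states, in which Node 1 is slow and about to draw. We show that from a ready state, Node 1 collides and the system is again ready with probability at least
$$\kappa\big(\min(A,j+2)-\tfrac54\big).\tag{16}$$
Call marks *separated* if they are pairwise more than $2m$ apart.

*Case $2\le A\le M+1$.* Ready means that the other nodes are fast and have separated marks. Extend their marks to renewal sequences with increments $m+\lceil W\xi\rceil$. Let $\mathcal E$ be the event that all their points up to $v+(R+2)W$ are separated. There are at most $c_j$ such points on average, and each violates separation with probability at most $c_j\eta$. So $P(\mathcal E)\ge1-c_j\eta$. On $\mathcal E$, the reduced system has only successes up to clock $v+RW+m$, and these points are its marks.

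By Wald's identity, each sequence has on average at least $((R-2)W-3m)/\mu$ points in $(v+W,v+RW-2m]$. The count has second moment at most $c_j$. For small $\eta$, its expectation restricted to $\mathcal E$ is thus at least $2R-5$.

On $\mathcal E$, each such point belongs to a node in stage 0. It gives $w$ values of $t$ for which Node 1 collides with that node alone, and different points give disjoint sets of values. The partner moves to stage 1, so it is still fast. Its new mark preserves separation with probability at least $1-c_j\eta$. The total probability is at least $2\eta(A-1)(1-3/R)$, which exceeds (16).

*Case $A>M+1$.* Ready means that Nodes $2,\dots,M+1$ have separated marks. At least $M-2$ of these marks $s$ lie in $(v+m,v+RW-m]$. By (P3), Node 1 collides if $t\in[s-m,s]$ for one of them.

Given $t$, bound (13) shows that these $M$ nodes make at most $c_j$ draws on average, up to and including that collision. So their marks stay separated with probability at least $1/2$. The total probability is at least $(M-2)\eta/(4R)=2\eta(j+1)$, which exceeds (16).

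*Reaching a ready state.* As in Lemma 3, first make all nodes collide together repeatedly, so that all are slow. In the second case, choose separated marks for Nodes $2,\dots,M+1$. In the first case, put Node 1 at $v+3w(A+2)$ and Node $i\ge2$ at $v+3wi$. Let each Node $i\ge2$ move its mark by $3wA$ at every attempt. The collision of Nodes 1 and 2 then produces a ready state.

### C. The four claims

*Claims 1 and 2.* The merged chain is finite. From any state, a shortest path to a ready state thus has bounded length and probability bounded below. Follow such a path and then apply (16) $K$ times. Each application takes clock time at most $RW+m$. If the path starts at home, it does not return there. This proves Claim 2 and the lower bound in Claim 1.

A deletion requires a run of $K-2$ consecutive slow draws of one node that all collide. An excursion from home contains a bounded mean number of draws. So (14) gives $p_A\lesssim\bar\kappa^K$.

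*Claim 3.* Say Node 1 is deleted no later than Node 2, and consider their final runs. There are two cases.

- Node 1 has completed $\lfloor K/2\rfloor$ collisions of its run when Node 2 starts its own. Then $\lfloor K/2\rfloor+K-2$ slow draws collide one after another.
- Otherwise, Node 2 is slow throughout the last $K-2-\lfloor K/2\rfloor$ draws of Node 1.

There are $O(K^4)$ choices for the two nodes and the cycles in which their runs start. By (14) and (15), the probability is
$$\lesssim K^4\big(\bar\kappa^{3K/2}+(\bar\kappa\tilde\kappa)^{K/2}\big).$$
For small $\eta$ we have $\bar\kappa^{3/2}<\kappa(A-\frac54)$. Also $\sqrt{\bar\kappa\tilde\kappa}<(\bar\kappa+\tilde\kappa)/2=\kappa(A-\frac54)$. By Claim 1, the probability is $o(p_A)$.

*Claim 4.* The case $A=1$ is immediate. Otherwise, a stage above $K/2$ at the prescribed time requires at least $K/2-4$ consecutive slow draws that collide. These start within the preceding $O(K)$ units of clock time, hence in one of $O(K)$ cycles. Likewise, a deletion within $K^2$ cycles from stages at most $K/2+1$ requires such a run starting in one of those cycles. By (14), both events have probability $\lesssim K^2\bar\kappa^{K/2}=o(1)$. Finally, the finite chain $\mathsf S_A$ reaches home within $K^2$ cycles with probability $1-o(1)$. ∎
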